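# The Trade-Off between Probes and Partitions in Digital Assays with a Fixed Number of Channels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Nonspecific probes let a digital assay cover many analytes with few oligonucleotides. We determine what this saving costs in partitions. Consider $N$ analytes, $P$ probes, and a fixed number $M\ge2$ of binary channels with one probe each. Suppose that $k$ analytes account for all but a small, fixed part of the sample, and put $K=k\ln(eN/k)$. At fixed accuracy, the least number of Poisson-loaded partitions in a nonadaptive assay is, up to constant factors,

$$K+\frac{K^2}{P}+k\left(\frac KP\right)^{M/(M-1)},$$

provided that $P$ exceeds a constant times $\ln(eN/k)+K^{1/M}$. The lower bound covers all barcodes, dilutions, and estimators, even with error-free readout. The matching design uses freely assigned random barcodes and several dilutions. It tolerates independent misreads of known rate, and its guarantee holds in expectation for each fixed sample. When any analyte may be present, two channels need on the order of $N+N^3/P^2$ partitions. The first two terms remain necessary if probes are pooled within channels and wells are chosen adaptively. With pooling, error-free readout, and $N\ge k^2$, those two terms also suffice.

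---

Digital PCR estimates concentrations from the fraction of droplets or nanowells that respond to a probe. Instruments have few color channels, and one specific probe per target becomes impractical as panels grow.$^1$ Nonspecific probes offer an alternative in which each target is recognized by the set of probes that bind it.$^{2,3}$

Kota et al. showed that such a barcode can be read in pieces.$^3$ They measured different probe pairs in different wells, allowed several molecules per droplet, and quantified nine bacterial genera with five probes. They also proved a rank condition for identifiability. That condition concerns infinitely many partitions, and both their study and its predecessor$^4$ leave finite-sample guarantees open. The approach promises savings in probes and in partitions, so a basic design question is how far the two savings are compatible.

The closest finite-sample results come from estimation under communication constraints. With one molecule and a fixed number of bits per observation, Acharya et al. showed that on the order of $k^2\ln(eN/k)$ observations are necessary and sufficient at fixed accuracy.$^5$ Later work allows several samples per observation.$^6$ These models permit a new, arbitrary encoding for every observation. An assay has to reuse a fixed stock of probes, and it reports only the logical OR of the captured barcodes.

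Here, we find the number of partitions required under both restrictions. We also show that pooling probes within one channel can remove part of the cost.

## EXPERIMENTAL SECTION

This study is theoretical. We use the binary readout model of ref 3, extended to allow misreads and different dilutions.

**Samples.** A sample is a concentration vector $\boldsymbol\lambda\in\mathbb R_+^N$, in units chosen so that $\|\boldsymbol\lambda\|_1\le1$. It is *admissible* if the entries outside its $k$ largest sum to at most $\eta$. Thus $\eta$ allows for a trace background, and $\eta=0$ means exact sparsity. For $k=N$, the value of $\eta$ is irrelevant.

**Probes and Partitions.** Probe $i\in\{1,\dots,P\}$ binds a set $\mathcal A_i$ of analytes. A partition has an effective volume $v>0$, which includes any dilution, and one probe in each of its $M$ channels. It captures independent counts $x_a\sim\mathrm{Poisson}(v\lambda_a)$. A channel is on if its probe binds a captured molecule. Each channel is then misread independently with known probability $\gamma<1/2$. Partitions are independent given $\boldsymbol\lambda$, and a *well* is a set of partitions with the same probes and volume.

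**Designs.** A design specifies the sets $\mathcal A_i$, a list of $D$ partitions, and an estimator. It may be drawn at random, independently of the sample. It is *$\varepsilon$-accurate* if

$$\mathbb E\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|_1\le\varepsilon\quad\text{for every admissible }\boldsymbol\lambda,$$

with the expectation taken over the design and the data. Let $D^*$ be the least $D$ for which such a design exists with at most $P$ probes.

We also consider two extensions. In a *pooled* design, a channel may contain several probes and is on if any of them responds. In an *adaptive* design, the sets $\mathcal A_i$ are fixed in advance, but the probes and volume of each partition may depend on earlier readouts.

## RESULTS AND DISCUSSION

**Overview of the Approach.** Write

$$L=\ln(eN/k),\qquad K=kL,\qquad \Phi=K+\frac{K^2}{P}+k\left(\frac KP\right)^{M/(M-1)}.$$

An accurate assay must acquire on the order of $K$ bits about the sample. Each term of $\Phi$ reflects a different obstacle.

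1. A partition supplies at most $M$ bits.
2. Reused probes give diminishing returns. In total, $D$ partitions supply only $O(\sqrt{PD})$ bits.
3. A combination of probes is informative only if single molecules that bind all of them stand out against coincidences of separate molecules. Few combinations have this property at high loading.

The matching design divides the panel into groups that share no probes. Within a group, $M-1$ channels encode an address, and the last channel takes compressed sensing measurements.

**The Scaling Law.**

**Theorem 1.** *Fix $M\ge2$, $\gamma\in[0,1/2)$, $\varepsilon\in(0,1/20]$, and $\eta\in(0,\varepsilon/4]$. There are constants $c,C>0$, depending only on these parameters, such that for all $1\le k\le N$:*

*(a) $D^*\ge c\,\Phi$ for every $P\ge1$.*

*(b) $D^*\le C\,\Phi$ whenever $P\ge C(L+K^{1/M})$. The design uses at most $CK$ wells and total volume at most $CkK$.*

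The total volume is also of optimal order. The condition on $P$ is necessary up to a factor $O((\ln 2k)^{1/M})$. Both facts are proved in Supporting Information S3.

For two channels, the law has three regimes.

| Probe budget, subject to the condition in (b) | Order of $D^*$ |
|---|---|
| $P\ge K$ | $K$ |
| $k\le P\le K$ | $K^2/P$ |
| $P\le k$ | $kK^2/P^2$ |

The rank condition of ref 3 places no limit on sparsity, which corresponds to $k=N$. In that case, Theorem 1 gives

$$D^*\asymp N\left(1+N/P\right)^{M/(M-1)}\qquad\text{for }P\ge CN^{1/M}.$$

Two channels can therefore cover $N$ analytes with $O(\sqrt N)$ probes, but the partition count then rises from order $N$ to order $N^2$. Additional channels move the exponent of the penalty toward one.

**Pooled Probes and Adaptive Designs.**

**Theorem 2.** *Let $\varepsilon\in(0,1/20]$ and $\eta\in[0,\varepsilon/4]$.*

*(a) For every $M\ge1$ and $\gamma$, every $\varepsilon$-accurate design, even a pooled and adaptive one, satisfies*

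$$D\ge c\left(\frac KM+\frac{K^2}{2^MP}\right)$$

*with an absolute constant $c>0$.*

*(b) If $M\ge2$, $\gamma=0$, $N\ge k^2$, and $P\ge CL$, some nonadaptive pooled design is $\varepsilon$-accurate with $D\le C(K+K^2/P)$. Here $C$ depends only on $\varepsilon$.*

Part (a) says that the product of probes and partitions is at least of order $K^2$ for fixed $M$. Part (b) attains this limit by using one channel as a veto. Its pool of $O(\ln 2k)$ probes marks droplets that contain an unwanted address.

**Relation to Earlier Methods.** The designs combine standard tools: hashing into buckets,$^7$ Kronecker product measurements,$^8$ and restricted isometry matrices.$^{9,10}$ The proof of Theorem 2(a) follows the principle of bounding information by a short description plus a prediction error.$^{11}$ Its description resembles sketches for approximate inner products.$^{12}$ Traces of Fisher information were used for communication constraints by Barnes et al.$^{13}$ The main new step is Lemma S2.4. It finds one subspace, of controlled codimension, on which every possible well is weakly informative.

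**Scope.** The lower bounds apply to any physical probe set that obeys the readout model. The upper bounds assume that the prescribed binding sets can be realized, which natural 16S sequences may not permit. Their guarantees hold for each sample fixed independently of the design. Constants, including their dependence on $\varepsilon$, are not optimized.

For exactly sparse samples, the upper bound and the first two lower-bound terms are unchanged. Our proof of the third term uses the trace background. When $\eta=0$, restricting the panel to $k$ analytes gives the weaker term $k(k/P)^{M/(M-1)}$, leaving a gap of at most $O(L^{M/(M-1)})$.

## CONCLUSIONS

For fixed channel count and accuracy, Theorem 1 gives the order of the number of partitions needed to quantify nearly sparse mixtures with nonspecific probes. Reducing the probe count below order $K$ forces a polynomial increase in partitions. Under the conditions of Theorem 2(b), pooling removes the part of this increase caused by coincident molecules. Neither pooling nor adaptivity removes the term $K^2/P$. Sharp constants, and the corresponding law for a single nonrandom design that serves all samples, remain open.

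---

# Supporting Information

We write $\lambda(\mathcal A)=\sum_{a\in\mathcal A}\lambda_a$. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $M,\gamma,\varepsilon,\eta$ unless stated otherwise.

## S1 Probe Design

We use one standard result.$^{9,10}$ For all integers $s,N_1\ge1$, there is a matrix $\boldsymbol\Psi\in\{\pm1\}^{n\times N_1}$ with $n\lesssim s\ln(e+N_1/s)$ and a decoder with the following property. For all $\mathbf z$ and $\mathbf e$, it maps $n^{-1/2}\boldsymbol\Psi\mathbf z+\mathbf e$ to $\hat{\mathbf z}$ such that

$$\|\hat{\mathbf z}-\mathbf z\|_2\lesssim \sigma_s(\mathbf z)/\sqrt s+\|\mathbf e\|_2.\tag{S1}$$

Here $\sigma_s(\mathbf z)$ is the $\ell_1$ norm outside the $s$ entries of largest magnitude, and the constants are absolute.

### S1.1 A Single Stage

A stage has positive integer parameters $B,s,d$, a power of two $q$, and a concentration scale $\alpha$. Put $\kappa=sq^{M-1}$ and $N_1=\lceil N/(Bq^{M-1})\rceil$. Assign the analytes, by a uniformly random injection, to triples

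$$(\text{group},\text{address},\text{name})\in[B]\times[q]^{M-1}\times[N_1].$$

A *bucket* consists of the analytes with the same group and address. Let $\mathbf H$ be a $q\times q$ Hadamard matrix. Each group receives the following probes, which bind only within that group.

- For each address coordinate, row of $\mathbf H$, and sign, one probe binds the analytes whose coordinate selects that sign in that row.
- For each row of $\boldsymbol\Psi$ and sign, one probe binds the analytes whose name selects that sign in that row.
- One control probe binds the whole group.

Each group has a control well. It also has one well for every choice of one probe per address coordinate and one name probe. Every well has $d$ partitions of volume $1/\alpha$.

**Lemma S1.1.** *If $\|\boldsymbol\lambda\|_1\le1$, a stage yields an estimate $\tilde{\boldsymbol\lambda}\ge0$, of mass at most $2\alpha$ in each group $g$, with*

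$$\mathbb E\sum_{g:\,\lambda(g)\le2\alpha}\ \sum_{a\in g}(\tilde\lambda_a-\lambda_a)^2\lesssim\frac1{B\kappa}+\frac{B\alpha^2}{d}.$$

*It also accepts or rejects each group. Given the assignment, a group with $\lambda(g)\le\alpha$ is rejected with probability $\lesssim1/d$, and one with $\lambda(g)>2\alpha$ is accepted with probability $\lesssim1/d$. The constants depend only on $M$ and $\gamma$.*

*Proof.* For a set $S$ of channels with readouts $y_i$, the bounded variable $\prod_{i\in S}(1-\gamma-y_i)/(1-2\gamma)$ has mean $\exp(-\lambda(\bigcup_{i\in S}\mathcal A_i)/\alpha)$. Accept a group if the average of this variable for its control channel is at least $e^{-3/2}$. Chebyshev's inequality gives the last assertion.

Suppose $\lambda(g)\le2\alpha$. Clip each average to $[e^{-2},1]$ and apply $-\alpha\ln(\cdot)$. This estimates the mass of each union with mean squared error $\lesssim\alpha^2/d$. Inclusion–exclusion gives the same accuracy for the intersection of the $M$ probes in a well.

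Signed sums of these intersection masses are the entries of $(\mathbf H^{\otimes(M-1)}\otimes\boldsymbol\Psi)\boldsymbol\lambda_g$, where $\boldsymbol\lambda_g$ lists the concentrations in $g$ by address and name. Inverting the Hadamard factors gives $n^{-1/2}\boldsymbol\Psi\boldsymbol\lambda_\beta+\mathbf e_\beta$ for each bucket $\beta$. By orthogonality,

$$\mathbb E\sum_{\beta\subseteq g}\|\mathbf e_\beta\|_2^2\lesssim\alpha^2/d.\tag{S2}$$

Apply (S1) in each bucket. For $\mathbf z\ge0$,

$$\sigma_s(\mathbf z)^2\le(\|\mathbf z\|_1-\|\mathbf z\|_\infty)^2\le\sum_{a\ne a'}z_az_{a'}.$$

Two analytes share a bucket with probability at most $1/(Bq^{M-1})$, so $\mathbb E\sum_\beta\sigma_s(\boldsymbol\lambda_\beta)^2/s\le1/(B\kappa)$. Finally, project each group's estimate onto the convex set $\{\mathbf z\ge0:\|\mathbf z\|_1\le2\alpha\}$. This cannot increase its Euclidean error when $\lambda(g)\le2\alpha$. ∎

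### S1.2 Combining Dilutions

Abundant analytes can saturate their groups. We recover them with further stages whose costs decrease geometrically.

**Lemma S1.2.** *Let $\eta\le\varepsilon/4$ and $\kappa=sq^{M-1}\le2k$. There is an $\varepsilon$-accurate design with $\lesssim(k/\kappa)(q+sL)$ probes, $\lesssim K$ wells, $\lesssim K\kappa$ partitions, and total volume $\lesssim kK$.*

*Proof.* Let $T$ be a large integer, and let $J\ge0$ be the least integer with $16^J\kappa\ge Tk$. For $0\le j\le J$, run a stage with

$$B_j=16^{J-j},\qquad\alpha_j=T2^j/B_j,\qquad d_j=T^24^j\kappa.$$

Its squared error in Lemma S1.1 is $\lesssim1/(B_j\kappa)$. Since $\alpha_J\ge1$, we always accept the single group of stage $J$.

Let $j(a)$ be the first stage that accepts the group of analyte $a$. Report that stage's estimate of $\lambda_a$ if it exceeds $\theta_{j(a)}$, and report zero otherwise, where

$$\theta_j=\sqrt{T2^j}/(B_j\kappa).$$

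In the following error bounds, constants do not depend on $T$.

An accepted group with $\lambda(g)>2\alpha_j$ contributes error at most $2\lambda(g)$. Such groups contribute $\lesssim\sum_j1/d_j\lesssim1/T$ in expectation.

For the remaining analytes, use

$$\big|z\,1\{z>\theta\}-x\big|\le2\min(x,\theta)+2(z-x)^2/\theta\qquad(x\ge0),$$

which follows by separating the cases $|z-x|\ge\theta/2$ and $|z-x|<\theta/2$. The quadratic terms at stage $j$ have expected sum $\lesssim(T2^j)^{-1/2}$. At stage zero,

$$\sum_a\min(\lambda_a,\theta_0)\le k\theta_0+\eta\le T^{-1/2}+\eta.$$

Consider $j\ge1$. At most $2/\alpha_{j-1}$ analytes exceed $\alpha_{j-1}/2$, and their minimum terms sum to at most $2\theta_j/\alpha_{j-1}\lesssim(T2^j)^{-1/2}$. Any other analyte has its group rejected at stage $j-1$ only if the test errs or the rest of the group has mass above $\alpha_{j-1}/2$. By Markov's inequality, this has probability $\lesssim1/(T2^j)$. Since $\|\boldsymbol\lambda\|_1\le1$, these analytes contribute $\lesssim1/(T2^j)$.

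The total expected error is at most $2\eta+O(T^{-1/2})$. Fix $T$ so that this is at most $\varepsilon$.

Now $k\le B_0\kappa\lesssim k$, and stage $j$ has $n\lesssim s(L+j)$. It uses $\lesssim B_j(q+s(L+j))$ probes and $\lesssim B_j\kappa(L+j)$ wells. Each well has $d_j$ partitions of volume $1/\alpha_j$. Summing over $j$ gives the four bounds. ∎

*Proof of Theorem 1(b).* Given $\kappa_*\in[1,k]$, let $q$ be the largest power of two not exceeding $\min\{\kappa_*^{1/(M-1)},(\kappa_*L)^{1/M}\}$, and let $s=\lceil\kappa_*/q^{M-1}\rceil$. Then $\kappa_*\le\kappa\le2\kappa_*$ and $q+sL\lesssim L+(\kappa_*L)^{1/M}$. The number of probes is

$$\lesssim K/\kappa_*+kL^{1/M}\kappa_*^{-(M-1)/M}.$$

Take $\kappa_*=\min\{k,C_1\Phi/K\}$ with $C_1$ large. If $\kappa_*=k$, the probe count is $\lesssim L+K^{1/M}$ and hence at most $P$. Otherwise, $\kappa_*\ge C_1K/P$ and $\kappa_*\ge C_1(K/P)^{M/(M-1)}/L$, so it is again at most $P$. In both cases $D\lesssim K\kappa_*\lesssim\Phi$. ∎

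*Proof of Theorem 2(b).* Use two channels, and modify the stage to have $s=1$ and $\kappa$ addresses per group. Represent addresses by distinct $r$-subsets of $[2r]$, with $r\lesssim\ln2\kappa$. Address probe $t$ binds the group's analytes whose subset contains $t$. The pool of all probes outside a given subset then binds exactly the other addresses of the group.

Pair this pool with a name probe. Let $\nu$ be the mass that the name probe binds at the selected address. If $\lambda(g)\le2\alpha$, the readout probabilities satisfy $p_{00}\ge e^{-2}$ and $p_{01}=p_{00}(e^{\nu/\alpha}-1)$. From the empirical frequencies, form

$$\hat\nu=\alpha\ln\left(1+\frac{\hat p_{01}}{\max(\hat p_{00},e^{-2})}\right).$$

Then $|\hat\nu-\nu|\lesssim\alpha(|\hat p_{01}-p_{01}|+p_{01}|\hat p_{00}-p_{00}|)$, so $\mathbb E(\hat\nu-\nu)^2\lesssim\alpha\nu/d$. Taking differences over the two signs and summing over addresses gives (S2).

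The rest of Lemmas S1.1 and S1.2 is unchanged, except that the probe count becomes $\lesssim(k/\kappa)(L+\ln2\kappa)$. This is $\lesssim K/\kappa$ because $N\ge k^2$. Take $\kappa=\min\{k,\lceil C_1K/P\rceil\}$. ∎

## S2 Theory: Limits for Arbitrary Probe Sets

### S2.1 Notation and Reductions

We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy in natural units, and $H_2$ for binary entropy. The data are $\mathbf Y$. The vector $\mathbf m$ has all entries $1/N$, so $m(\mathcal A)=|\mathcal A|/N$.

Misreads can be simulated from error-free data, so we take $\gamma=0$. We assume $N\ge2$, since the bounds for $N=1$ follow from $D\ge1$. All information quantities are conditioned on the design's random choices. Our upper bounds on them hold for every value of those choices.

### S2.2 A Hard Family of Samples

Let $\ell=\max(1,\lfloor k/2\rfloor)$, and fix $\ell$ disjoint blocks of $n_0=\lfloor N/\ell\rfloor\ge2$ analytes. Choose one analyte uniformly and independently from each block, and give it concentration $1/(2\ell)$. Call the resulting vector $\boldsymbol\xi$. Its distribution does not depend on the design, and

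$$\ell\ln n_0\gtrsim K,\qquad\operatorname{Cov}(\boldsymbol\xi)\preceq\mathbf I/(\ell N).$$

Both $\boldsymbol\lambda=\boldsymbol\xi$ and $\boldsymbol\lambda=\boldsymbol\xi+\eta\mathbf m$ are admissible.

**Lemma S2.1.** *For either choice of $\boldsymbol\lambda$, a design with accuracy $\varepsilon\le1/20$ has $I(\boldsymbol\xi;\mathbf Y)\ge0.4\,\ell\ln n_0$.*

*Proof.* In each block, guess the analyte with the largest estimate. A wrong guess implies $\ell_1$ error at least $1/(2\ell)$ on that block. The average error probability is therefore at most $2\varepsilon\le0.1$. Independence of the blocks and Fano's inequality give $I\ge\ell(0.9\ln n_0-H_2(0.1))\ge0.4\,\ell\ln n_0$. ∎

### S2.3 The Cost of Reusing Probes

**Lemma S2.2.** *Let $\boldsymbol\lambda=\boldsymbol\xi$. For every pooled, adaptive design and every integer $Q\ge0$,*

$$I(\boldsymbol\xi;\mathbf Y)\le C_0PQ+\frac{2^MD}{Q+1},$$

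*where $C_0$ is absolute.*

*Proof.* Define a *ladder* to be a family of independent auxiliary partitions of volumes $2^t$, $t\in\mathbb Z$, with all $P$ probes read in each. Let $\mathbf V$ consist of $Q$ ladders, independent of each other and of the data given $\boldsymbol\xi$.

We first show that one probe's readouts along one ladder have bounded entropy. The count $Z=2\ell\,\xi(\mathcal A_i)$ is a sum of independent Bernoulli variables. Let $\mu$ be its mean, and put $J=\lfloor\log_2(1+Z)\rfloor$. Markov's inequality and $\Pr(Z<\mu/2)\le4/\mu$ give $\mathbb E|J-\log_2(1+\mu)|=O(1)$. An integer variable with bounded mean absolute deviation has bounded entropy, so $H(J)=O(1)$.

If $J=0$, all readouts are off. Otherwise, $J$ determines $Z$ within a factor of four. There is then an integer $t_J$ such that, given $J$, readout $t$ is on with probability $O(2^{t-t_J})$ and off with probability $O(2^{t_J-t})$. The conditional entropies have a bounded sum over $t$. Hence $H(\mathbf V)\le C_0PQ$.

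Every volume $v$ is a finite or infinite sum of distinct powers of two. The OR of the corresponding ladder readouts has exactly the law of a partition of volume $v$. Given $\boldsymbol\xi$ and the earlier data, $\mathbf V$ thus supplies $Q$ independent samples from the law $p$ of the next readout, whatever its pools and volume.

Let $n_{\mathbf y}$ count the samples with pattern $\mathbf y$, and put $r(\mathbf y)=(n_{\mathbf y}+1)/(Q+2^M)$. The binomial bound $\mathbb E(n_{\mathbf y}+1)^{-1}\le((Q+1)p(\mathbf y))^{-1}$ gives

$$\mathbb E\,\mathrm{KL}(p\|r)\le\mathbb E\sum_{\mathbf y}\frac{p(\mathbf y)^2}{r(\mathbf y)}-1\le\frac{2^M}{Q+1}.$$

The predictor $r$ depends only on $\mathbf V$ and the earlier data, so this bounds the conditional information in the next readout. Now apply the chain rule to $I(\boldsymbol\xi;\mathbf Y)\le H(\mathbf V)+I(\boldsymbol\xi;\mathbf Y\mid\mathbf V)$. ∎

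*Proof of Theorem 2(a).* Lemma S2.1 gives $I\ge c_0K$ with $c_0$ absolute. Since $I\le DM\ln2$, the first term follows. For the second, take $Q=\lfloor c_0K/(2C_0P)\rfloor$ in Lemma S2.2. ∎

### S2.4 The Cost of Coincident Molecules

Designs are now nonadaptive and unpooled, and $\eta>0$. For a given partition, let $p_{\boldsymbol\lambda}$ be the law of its readout. Define its Fisher information form at the background $\mathbf b=\eta\mathbf m/M$ by

$$F(\mathbf u)=\sum_{\mathbf y}\frac{(\partial_{\mathbf u}p_{\mathbf b}(\mathbf y))^2}{p_{\mathbf b}(\mathbf y)}.$$

The sum runs over possible patterns, which are the same for all strictly positive concentration vectors. We first show that this local quantity also controls large changes in concentration.

**Lemma S2.3.** *If $\boldsymbol\lambda,\boldsymbol\lambda'\ge\eta\mathbf m$ entrywise, then $\mathrm{KL}(p_{\boldsymbol\lambda}\|p_{\boldsymbol\lambda'})\lesssim F(\boldsymbol\lambda-\boldsymbol\lambda')$.*

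*Proof.* Put $\mathbf u=\boldsymbol\lambda-\boldsymbol\lambda'$ and $f=F(\mathbf u)$. Fix a pattern $\mathbf y$, and write $p(t)=p_{\boldsymbol\lambda'+t\mathbf u}(\mathbf y)$, $r=p(0)$, and $p=p(1)$.

For $1\le j\le M$, the readout at $\boldsymbol\lambda'+t\mathbf u$ is the OR of $j$ independent readouts at $\mathbf b$ and one at the nonnegative remainder. Differentiate each of the $j$ copies once in direction $\mathbf u$. This expresses $p^{(j)}(t)$ as the expectation of the indicator of $\mathbf y$ times $j$ independent scores, each with second moment $f$. By Cauchy–Schwarz,

$$|p^{(j)}(t)|\le\sqrt{p(t)}\,f^{j/2}.\tag{S3}$$

The same bound holds for any event determined by the readout. In particular, $|\sqrt p-\sqrt r|\le\sqrt f/2$.

It suffices to prove $p\ln(p/r)-p+r\lesssim f$. If $p\le4r$, the left side is at most $(p-r)^2/r\le9(\sqrt p-\sqrt r)^2$. Suppose instead that $p>4r$. Then $r<p\le f$.

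Let $\mathcal Z$ be the union of the probes that are off in $\mathbf y$, and put $x=v|u(\mathcal Z)|$. At $t=1$, the event that all these probes are off has probability at least $p$. Applying (S3) to it with $j=1$ gives $x\le\sqrt{f/p}$.

At most $M$ molecules from outside $\mathcal Z$ are needed to turn on the other channels. Since $\boldsymbol\lambda'+t\mathbf u\ge t\boldsymbol\lambda$, Poisson thinning gives

$$p(t)\ge t^Me^{-x}p.$$

Choose $t=e^{-x}p/(2f)$, so that $t\le1$ and $t^2f\le1$. Let $\bar p$ be the maximum of $p(\cdot)$ on $[0,t]$. Taylor's theorem and (S3) give

$$\bar p\le r+M\sqrt{rf}+\sqrt{\bar p}\,(t^2f)^{M/2},$$

and hence $\bar p\le4M\sqrt{rf}+(t^2f)^M$. Our choice of $t$ makes $(t^2f)^M\le t^Me^{-x}p/2$. It follows that $\sqrt{rf}\ge t^Me^{-x}p/(8M)$, and therefore

$$\ln(p/r)\lesssim1+x+\ln(f/p)\lesssim f/p.$$

Multiplying by $p$ completes the proof. ∎

For any partition, the trace of $F$ is $\lesssim Nv$, as shown below. The next lemma says that raising the volume beyond $\tau$ helps in only a limited number of directions.

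**Lemma S2.4.** *Fix $P$ probes, $0<\delta<1/2$, and $0<\tau\le P$. There are a set $\mathcal X$ with $m(\mathcal X)\ge1-\delta$ and a subspace $\mathcal V\subseteq\mathbb R^{\mathcal X}$ of codimension*

$$\lesssim\delta^{-C}P(P/\tau)^{M-1}$$

*such that every partition, at every volume, has $\operatorname{tr}(F|_{\mathcal V})\lesssim N\tau$. For $\tau=P/\delta$, the same conclusion holds with codimension zero. The constants do not depend on $\delta$, and $C$ depends only on $M$.*

*Proof.* Rescaling the volume changes the background from $\mathbf b$ to $\mathbf m$ and multiplies $F$ by a constant. We therefore work at $\mathbf m$.

For a set $U$ of probes, its *support* is $\bigcup_{i\in U}\mathcal A_i$. Its *cells* are the classes of analytes with the same nonzero barcode on $U$. Put $R_n=P^n\tau^{1-n}$, so that

$$\tau^{1-r}R_{n_1}\cdots R_{n_r}=R_{n_1+\dots+n_r}.\tag{S4}$$

*Step 1: Constructing the subspace.* Suppose $\tau\le P$. We build families $\mathcal L_1\subseteq\dots\subseteq\mathcal L_M$ of sets of at most $M$ probes. The family $\mathcal L_j$ will have at most $c_jR_n$ members of size $n$. Start with the singletons $\{i\}$ for which $m(\mathcal A_i)\le1/\tau$, and $c_1=1$.

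Given $\mathcal L_j$, put $\delta'=\delta/(2M^2)$. Let $\mathcal B_j$ consist of the analytes that, for every $n\le M$, lie in the supports of at most $Mc_jR_n/(\delta'\tau)$ members of size $n$. For $a\in\mathcal B_j$, define

$$\rho_n(a)=\sum_{U\in\mathcal L_j,\ |U|=n}\ \ \sum_{\text{cells }E\text{ of }U,\ a\in E}\frac1{m(E\cap\mathcal B_j)}.$$

Let $\mathcal X_j$ consist of the $a\in\mathcal B_j$ with $\rho_n(a)\le2^Mc_jR_n/\delta'$ for all $n$. Each support has measure at most $M/\tau$, and $\sum_{a\in\mathcal B_j}\rho_n(a)/N\le2^Mc_jR_n$. Markov's inequality gives $m(\mathcal X_j)\ge1-2M\delta'$.

Call pairwise disjoint members $U_1,\dots,U_r$, with $r\ge2$ and total size at most $M$, *linked* if either of the following holds.

(I) We have $r=2$, and for some cell $E$ of one member, the support of the other contains more than a fraction $1/(2M)$ of $E\cap\mathcal B_j$.

(II) For some cells $E_l$ of $U_l$,

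$$m\Big(\mathcal X_j\cap\bigcap_lE_l\Big)>\tau^{r-1}\prod_lm(E_l\cap\mathcal B_j).$$

Form $\mathcal L_{j+1}$ by adding the unions of all linked tuples.

By the definition of $\mathcal B_j$, a given cell yields $\lesssim c_jR_n/(\delta\tau)$ links of type (I) with members of size $n$. The number of links of type (II) with sizes $n_1,\dots,n_r$ is at most

$$\tau^{1-r}\frac1N\sum_{a\in\mathcal X_j}\prod_l\rho_{n_l}(a).$$

By (S4), we may take $c_{j+1}\lesssim(c_j/\delta)^M$, and so $c_M\lesssim\delta^{-C}$.

Set $\mathcal X=\bigcap_{j\le M}\mathcal X_j$. Let $\mathcal V$ consist of the vectors supported on $\mathcal X$ that sum to zero on every cell of every member of $\mathcal L_M$. These have the claimed measure and codimension. For $\tau=P/\delta$, instead let $\mathcal X$ omit all analytes bound by probes of measure at most $1/\tau$, and put $\mathcal V=\mathbb R^{\mathcal X}$.

*Step 2: Reducing to one test function.* Fix a partition with volume $v$ and readout $\mathbf y$. Let $\mathbf y_a$ be the barcode of analyte $a$ on its probes. For a function $g$ of the readout, put

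$$\nabla g(a)=\frac{\partial\,\mathbb Eg}{\partial\lambda_a}=v\,\mathbb E[g(\mathbf y\vee\mathbf y_a)-g(\mathbf y)]=N\,\mathbb E[g\cdot(x_a-v/N)].$$

We have $F(\mathbf u)=\sum_g\langle\nabla g,\mathbf u\rangle^2$, summed over an orthonormal basis of at most $2^M$ functions. It suffices to show that, whenever $\mathbb Eg^2\le1$, the projection of $\nabla g$ onto $\mathcal V$ has squared norm $\lesssim N\tau$. Bessel's inequality gives $\|\nabla g\|_2^2\le Nv$, so assume $v\ge\tau$.

*Step 3: Removing large probes.* The partition has at most $M$ probes. Hence there is $\theta$ with $1/\tau\lesssim\theta\le1/\tau$ such that each has measure at most $\theta$ (*small*) or above $2M\theta$ (*large*).

Every large probe has measure at least $M\theta$ outside the small probes. Molecules from outside the small probes therefore turn on all large channels with probability $\gtrsim1$, independently of the small channels. Let $g_0$ be $g$ evaluated with all large channels set to on. It follows that $\mathbb Eg_0^2\lesssim1$.

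Write $g-g_0=\sum_ig_i$ over the large probes, where the $g_i$ have disjoint supports and $g_i$ vanishes when channel $i$ is on. Put $m_i=m(\mathcal A_i)$. Given that channel $i$ is off, the counts in $\mathcal A_i$ vanish and the others keep their distribution. Cauchy–Schwarz on $\mathcal A_i$ and Bessel's inequality outside it give

$$\|\nabla g_i\|_2^2\le Nv(1+vm_i)e^{-vm_i}\,\mathbb Eg_i^2\lesssim N/m_i\lesssim N\tau.$$

It remains to treat $g_0$. If $\tau=P/\delta$, then $\nabla g_0$ vanishes on $\mathcal X$, and we are done.

*Step 4: Comparing single molecules with coincidences.* Divide the small probes into singletons. In round $j=1,2,\dots$, merge one tuple of current parts that is linked in $\mathcal L_j$, if there is one. Fewer than $M$ merges are possible. For some $j\le M$, the parts $U_1,\dots,U_r$ thus belong to $\mathcal L_j$ and contain no linked tuple.

Let $\mathbf y_{a,l}$ be the barcode of $a$ on $U_l$, extended by zeros, and define

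$$(\Delta_{a,l}g_0)(\mathbf y)=g_0(\mathbf y\vee\mathbf y_{a,l})-g_0(\mathbf y).$$

These operators commute, and adding a molecule of $a$ acts as $\prod_l(1+\Delta_{a,l})$. Consequently, for $a\in\mathcal X$,

$$\nabla g_0(a)=v\sum_{\emptyset\ne S\subseteq[r]}\mathbb E\prod_{l\in S}\Delta_{a,l}\,g_0.$$

A term with $S=\{l\}$ is constant on each cell of $U_l$ and zero outside its support. It is therefore orthogonal to $\mathcal V$.

Now let $|S|\ge2$, and fix cells $E_l$ of $U_l$, for $l\in S$, with a common analyte $a\in\mathcal X$. Let $E_l^\circ$ be the part of $E_l$ outside the supports of the other parts. The absence of type (I) links gives $m(E_l^\circ)\ge m(E_l\cap\mathcal B_j)/2>0$.

The molecule counts $Z_l$ from the sets $E_l^\circ$ are independent Poisson variables with means $\mu_l=v\,m(E_l^\circ)$. A molecule from $E_l^\circ$ has pattern $\mathbf y_{a,l}$ on the small channels. The identity $\mathbb E[(Z-\mu)\phi(Z)]=\mu\,\mathbb E[\phi(Z+1)-\phi(Z)]$ and Cauchy–Schwarz give

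$$\Big(\mathbb E\prod_{l\in S}\Delta_{a,l}\,g_0\Big)^2=\Big(\mathbb E\Big[g_0\prod_{l\in S}\frac{Z_l-\mu_l}{\mu_l}\Big]\Big)^2\lesssim\prod_{l\in S}\frac1{\mu_l}.$$

Since there are no type (II) links, the squared norm of this term on $\mathcal X\cap\bigcap_lE_l$ is

$$\lesssim Nv^{2-|S|}\,\frac{m(\mathcal X\cap\bigcap_lE_l)}{\prod_lm(E_l\cap\mathcal B_j)}\le Nv^{2-|S|}\tau^{|S|-1}\le N\tau.$$

The number of choices of $S$ and cells depends only on $M$. ∎

*Proof of Theorem 1(a).* Theorem 2(a) supplies the first two terms of $\Phi$. For the third, take $\boldsymbol\lambda=\boldsymbol\xi+\eta\mathbf m$ and a parameter $w\ge1$.

For each integer $i\ge0$ with $2^i\le w$, apply Lemma S2.4 with $\tau=2^iP/w$ and $\delta=10^{-3}(i+1)^{-2}$. Apply it once more with $\delta=10^{-3}$ and $\tau=P/\delta$. Let $\mathcal X$ be the intersection of the resulting sets, so that $m(\mathcal X)\ge0.997$.

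Let $\mathbf G$ be the matrix of the sum of the $D$ Fisher forms, restricted to $\mathbb R^{\mathcal X}$. Put $\mathbf S=\mathbf G/(\ell N)$ and $t=DP/(kw)$. For every $i\ge0$, the matrix $\mathbf S$ has trace $\lesssim2^it$ on a subspace of codimension

$$r_i\lesssim(i+1)^{2C}2^{-i}Pw^{M-1}.$$

For $2^i>w$, this follows from the last application of the lemma, with $r_i=0$.

By eigenvalue interlacing, $\mathbf S$ has $\lesssim r_i+2^{-i}t$ eigenvalues above $4^i$. Its eigenvalues $s$ also satisfy $\sum\min(1,s)\lesssim r_0+t$. Since $\ln(1+s)\le\min(1,s)+2\sum_{i\ge0}1\{s>4^i\}$,

$$\ln\det(\mathbf I+\mathbf S)\lesssim Pw^{M-1}+\frac{DP}{kw}.\tag{S5}$$

We now reveal two pieces of side information. The first, $\mathbf Z_1$, is $\boldsymbol\xi$ outside $\mathcal X$. The blocks cover at least half the panel, so at most 1% of their analytes lie outside $\mathcal X$. Thus

$$H(\mathbf Z_1)\le\ell\,(H_2(0.01)+0.01\ln n_0)\le0.1\,\ell\ln n_0.$$

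The second is $\mathbf Z_2=\mathbf G^{1/2}\boldsymbol\xi_{\mathcal X}+\mathbf W$, where $\mathbf W$ is independent standard Gaussian noise. The covariance $\boldsymbol\Sigma$ of $\mathbf G^{1/2}\boldsymbol\xi_{\mathcal X}$ satisfies $\boldsymbol\Sigma\preceq\mathbf S$, so

$$I(\boldsymbol\xi;\mathbf Z_2)\le\tfrac12\ln\det(\mathbf I+\mathbf S).$$

Let $\boldsymbol\xi'$ be a conditionally independent copy of $\boldsymbol\xi$ given $(\mathbf Z_1,\mathbf Z_2)$. Their difference is supported on $\mathcal X$. Convexity of relative entropy and Lemma S2.3 give

$$I(\boldsymbol\xi;\mathbf Y\mid\mathbf Z_1,\mathbf Z_2)\lesssim\mathbb E\|\mathbf G^{1/2}(\boldsymbol\xi-\boldsymbol\xi')_{\mathcal X}\|_2^2\le2\operatorname{tr}\big(\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}\big)\le2\ln\det(\mathbf I+\mathbf S).$$

The middle inequality compares the conditional mean with the best linear estimator based on $\mathbf Z_2$.

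Adding the three contributions and using Lemma S2.1 and (S5), we obtain

$$K\lesssim Pw^{M-1}+\frac{DP}{kw}.$$

Choose $w^{M-1}=c'K/P$ with $c'$ small enough that the first term can be absorbed. If $w\ge1$, then

$$D\gtrsim\frac{Kkw}{P}\gtrsim k\left(\frac KP\right)^{M/(M-1)}.$$

If $w<1$, then $K/P\lesssim1$, and the third term of $\Phi$ is already $\lesssim K$. ∎

## S3 Sample Volume and the Minimum Number of Probes

Take $\boldsymbol\lambda=\boldsymbol\xi$ and a nonadaptive, unpooled design. A readout is a function of the molecule counts in at most $2^M$ cells. Each cell $E$ has $\operatorname{Var}\xi(E)\le\mathbb E\xi(E)/(2\ell)$. Since $\mathrm{KL}(\mathrm{Poisson}(x)\|\mathrm{Poisson}(y))\le(x-y)^2/y$, a partition of volume $v$ carries information at most $2^Mv/(2\ell)$. Lemma S2.1 then forces the expected total volume to be $\gtrsim kK$. This matches Theorem 1(b) and the single-molecule rate of ref 5.

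The law of the data depends only on the $P$-bit barcodes of the $\ell$ chosen analytes. Hence $I(\boldsymbol\xi;\mathbf Y)\le\ell P\ln2$, which forces $P\gtrsim L$. The law is also determined by the masses of the intersections of at most $M$ probes. There are at most $P^M$ of these, and each takes at most $\ell+1$ values. Therefore $P^M\ln(2k)\gtrsim K$, and the condition on $P$ in Theorem 1(b) is necessary up to a factor $O((\ln2k)^{1/M})$.
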